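# Robust $r$-Edge-Connected, Node-Weighted and Directed Steiner Problems with Exponential Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-stage robust network design, part of a network is bought before the demands are known, and the rest is bought later at inflated prices. The goal is to minimize the worst-case total cost. Khandekar, Kortsarz, Mirrokni and Salavatipour gave a constant approximation for the Steiner tree problem when any $k$ terminals may appear.

Our main result is that a constant ratio remains possible when the terminals that appear must be $r$-edge-connected to one another. The constant is large, but it does not depend on $r$. The result holds in every undirected graph with a uniform inflation factor, and the scenarios may be the independent sets of any matroid. The proof rests on a clustering theorem in which the distance from a terminal to the centers is the cost of $r$ edge-disjoint paths.

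We also give two results for scenarios consisting of any $k$ demands. For node-weighted Steiner forest with uniform inflation we obtain an $O(\log n)$-approximation. For directed Steiner tree with arc-dependent inflation we obtain an $O(\log^2 n/\log\log n)$-approximation in quasi-polynomial time. As functions of $n$, both match the ratios known without uncertainty.

## 1 Introduction

A network is usually planned before its users are known, and it is expected to keep working when some of its links fail. Each of these two concerns has a well-developed theory of approximation algorithms. This paper asks whether one can address both at once without giving up a constant ratio.

**Uncertain demands.** In the two-stage robust model we are given a family of possible demand sets, called *scenarios*. We buy some edges in Stage 1. An adversary then picks a scenario, and in Stage 2 we complete the solution at $\lambda\ge 1$ times the original prices. The family may be exponentially large. It may consist of all sets of at most $k$ terminals, or of the independent sets of a matroid. A matroid can express, for example, a separate bound on the demand in each region.

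**Survivable networks.** A set of terminals stays connected after any $r-1$ edge failures exactly when it is $r$-edge-connected. For known terminals, Jain's algorithm [18] finds such a network within a factor 2 of the optimum, for every $r$.

For $r=1$, robust algorithms pick terminals that are far apart as centers and connect the centers in Stage 1. This breaks down at $r=2$. Take a path $\rho,t_1,\dots,t_n$ of free edges starting at a root $\rho$, together with one expensive edge $t_n\rho$. Each $t_i$ needs the expensive edge to get two disjoint paths to $\{\rho,t_1,\dots,t_{i-1}\}$. A greedy clustering may therefore make every terminal a center, although $t_n$ alone serves all of them for free. For larger $r$, a terminal may also depend on $r$ different centers at once.

### 1.1 Previous work

Dhamdhere et al. [7] introduced the model with explicitly listed scenarios, and Feige et al. [8] introduced exponential families. Khandekar et al. [19] gave the first constant ratios for Steiner tree and facility location with any $k$ demands. Gupta, Nagarajan and Ravi [14] improved the Steiner tree ratio to 4.5 and also treated Steiner forest and cut problems. In [15] they handled matroids by a reduction to deterministic online algorithms. That reduction gives $O(\log n)$ for Steiner tree, and it cannot give less because the online problem has a logarithmic lower bound.

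For higher connectivity, Gupta, Krishnaswamy and Ravi [12] gave a randomized $\tilde O(r\log^3 n)$-competitive online algorithm for arbitrary terminal pairs, with applications to stochastic problems. Hajiaghayi and Seddighin [17] removed the dependence on $r$ by providing only a $(1-\epsilon)$ fraction of the required connectivity. We know of no published constant ratio for the robust problem with exponential scenarios in general graphs for any $r\ge2$.

For node-weighted Steiner forest, a polylogarithmic ratio follows from [15] and the deterministic online algorithm of [2]. Robust group Steiner problems with listed scenarios are studied in [16].

### 1.2 Our results

Throughout, $n$ is the number of vertices. Our main theorem is the following.

**Theorem 1.1** *The two-stage robust $r$-edge-connected Steiner problem on undirected graphs with a uniform inflation factor has a polynomial-time approximation algorithm whose ratio is an absolute constant. The requirement $r$ is part of the input and is common to all terminals. The scenarios may be all sets of at most $k$ terminals, or the independent sets of any matroid given by an independence oracle.*

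The solution provides all $r$ paths and buys no edge twice. We have not optimized the constant, which is of order $10^{17}$. The theorem does not cover arbitrary pairwise requirements, and we do not know whether a constant is possible for them.

The other two theorems follow from a short counting argument. They concern two further settings in which metric clustering is unavailable.

**Theorem 1.2** *The two-stage robust node-weighted Steiner forest problem on undirected graphs with a uniform inflation factor has a polynomial-time $O(\log n)$-approximation, when the scenarios are all sets of at most $k$ of the given pairs.*

This is optimal up to a constant factor unless P = NP, since the problem contains set cover [20].

**Theorem 1.3** *The two-stage robust directed Steiner tree problem has a quasi-polynomial-time $O(\log^2 n/\log\log n)$-approximation, when the scenarios are all sets of at most $k$ terminals. Every arc $e$ may have its own inflation factor $\lambda_e\ge1$.*

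In terms of $n$, this is the ratio obtained in [9, 11] for directed Steiner tree without uncertainty.

**Organization.** Section 2 derives Theorem 1.1 from a clustering theorem. Section 3 proves that theorem and is the core of the paper. Sections 4 and 5 prove Theorems 1.2 and 1.3.

## 2 A constant approximation for the robust $r$-edge-connected Steiner problem

The input is an undirected multigraph $G=(V,E)$ with costs $c_e\ge0$, a terminal set $T$, a matroid on $T$, an integer $r\ge1$ and a number $\lambda\ge1$. The scenarios are the independent sets. We choose $E_1\subseteq E$, and for every scenario $T'$ a set $E_2(T')\subseteq E$. Any two terminals of $T'$ must be joined by $r$ edge-disjoint paths in $E_1\cup E_2(T')$. We minimize
$$c(E_1)+\lambda\max_{T'}c(E_2(T')).$$
We assume that the instance is feasible, and we delete terminals that belong to no scenario.

It suffices to solve the *rooted* version, in which each terminal of $T'$ needs $r$ edge-disjoint paths to a root $\rho\notin T$. If the matroid has rank at most one, nothing has to be bought. Otherwise, fix an independent pair $\{\rho,b\}$ and make $\rho$ the root. Every other terminal $t$ forms an independent pair with $\rho$ or with $b$. Edge-connectivity is transitive, so at most three unrooted scenarios connect $T'$ to $\rho$. This reduction loses a factor of at most 3.

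From now on the problem is rooted. We write its optimum as $\mathrm{OPT}=\mathrm{OPT}_1+\lambda\,\mathrm{OPT}_2$, where $\mathrm{OPT}_1$ is the Stage-1 cost.

**Flows.** Let $0<f\le r$, let $X\subseteq V$ contain a terminal, and let $Y\subseteq V$ contain $\rho$. Define $\kappa_f(X,Y)$ as the minimum cost of a fractional flow of value $f$ from $X$ to $Y$, where every edge has capacity 1. Put $\kappa_f(X,Y)=0$ if $X$ and $Y$ intersect. This quantity is finite. It is nonincreasing in $X$ and $Y$, and nondecreasing in $f$. Minimum-cost flow duality gives
$$\kappa_f(X,Y)=\max\Big\{fh-\sum_{uv\in E}\big(|\varphi(u)-\varphi(v)|-c_{uv}\big)^+\Big\}. \tag{1}$$
The maximum is over all $h\ge0$ and all *potentials* $\varphi:V\to[0,h]$ that equal $h$ on $X$ and $0$ on $Y$. We call the expression in braces the *value* of $\varphi$.

For $A\subseteq T$, let $d(t,A)=\kappa_r(t,A+\rho)$. By integrality, this is the minimum cost of $r$ edge-disjoint paths from $t$ to the set $A+\rho$. If $A$ is already $r$-edge-connected to $\rho$, adding these paths makes $t$ $r$-edge-connected to $\rho$ as well. Indeed, a set that contains $t$ but not $\rho$ either meets $A$ or is left by all $r$ paths.

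Finally, let
$$\mathrm{lp}(A)=\min\{c\cdot z:\ z\in[0,1]^E,\ z(\delta(S))\ge r\text{ for all }S\subseteq V-\rho\text{ that meet }A\}.$$
Jain's algorithm [18] finds an edge set of cost at most $2\,\mathrm{lp}(A)$ in which $A$ is $r$-edge-connected to $\rho$.

The following clustering theorem is proved in Section 3.

**Theorem 2.1** *Let $K=3\cdot29^9$. Given thresholds $L_t\ge0$ for $t\in T$, one can find in polynomial time a set $A\subseteq T$ of centers such that*
$$d(t,A)\le K L_t\quad\text{for all }t\in T,\qquad\text{and}\qquad\sum_{t\in A}L_t\le25\,\mathrm{lp}(A).$$

### 2.1 The algorithm

The thresholds come from a linear program in which each terminal $t$ pays separately for its own completion $y^t$.
$$\begin{array}{lll}\min & c\cdot x+\lambda C\\ \text{s.t.}& z^t(\delta(S))\ge r & \text{for all } t\in T \text{ and } t\in S\subseteq V-\rho\\ & z^t\le x+y^t&\text{for all }t\in T\\ &\sum_{t\in T'}c\cdot y^t\le C&\text{for all scenarios }T'\\ &x,\ y^t,\ z^t\in[0,1]^E.\end{array}\tag{2}$$
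Its constraints can be separated by minimum cuts and the matroid greedy algorithm, so it can be solved in polynomial time.

**First stage.** Solve (2). Apply Theorem 2.1 with $L_t=50\,c\cdot y^t$. Buy the network that Jain's algorithm returns for the centers $A$.

**Second stage.** For every revealed terminal $t$, buy the missing edges of the cheapest $r$ edge-disjoint paths from $t$ to $A+\rho$.

This solution is feasible by the observation above.

### 2.2 The analysis

Program (2) is not a relaxation, because the optimum may share Stage-2 edges among terminals. We show that this sharing saves only a constant factor. We need two lemmas. The first is a standard consequence of a multiflow theorem, and inequalities like (3) appear in [4, 6].

**Lemma 2.2** *For every $W\subseteq T$ there is a fractional packing of paths, each joining two distinct vertices of $W+\rho$, with the following properties. It loads each edge by at most 1. Its cost is at most $\mathrm{lp}(W)$. The paths ending at each $u\in W$ have total value exactly $r$. In particular,*
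$$\sum_{u\in W}d(u,W-u)\le2\,\mathrm{lp}(W).\tag{3}$$

**Proof:** We use the theorem of Lovász [22] and Cherkassky [5]. For any vertex set in a capacitated undirected graph, it gives a fractional packing of paths between distinct members of the set. In this packing, the value ending at each member equals the minimum cut separating it from the other members.

Take as capacities an optimal solution $z$ for $\mathrm{lp}(W)$. Attach a new leaf $u'$ to each $u\in W$ by an edge of capacity $r$, and apply the theorem to these leaves and $\rho$. The minimum cut for each $u'$ is exactly $r$. Removing the leaves gives the packing. Inequality (3) follows because each path has two ends. □

**Lemma 2.3** *For every $t$, the function $A\mapsto -d(t,A)$ is monotone and submodular.*

**Proof:** Monotonicity is clear. Let $\varphi$ and $\psi$ be optimal in (1) for $d(t,A)$ and $d(t,A')$. Then $\min(\varphi,\psi)$ is feasible for $d(t,A\cup A')$, and $\max(\varphi,\psi)$ is feasible for $d(t,A\cap A')$. The sum of the two heights at $t$ is unchanged. Along each edge, the two new potential differences have the same sum as the old ones and lie between them. The function $(|\cdot|-c_e)^+$ is convex, so the total value does not decrease. □

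We also use two facts from Calinescu et al. [3]. Let $\mu$ lie in the base polytope of a matroid, and let $R$ contain each element $t$ independently with probability $\mu_t$.

- **(F1)** For every monotone submodular function $g$, some base $I$ satisfies $g(I)\ge\mathbb E\,g(R)$.
- **(F2)** For weights $w\ge0$, a heaviest independent subset of $R$ has expected weight at least $(1-1/e)\sum_t\mu_tw_t$.

The next proof combines these facts with the sample-and-augment idea of [13].

**Lemma 2.4** *The value of (2) is at most $33\,\mathrm{OPT}$.*

**Proof:** By the minimax theorem, it suffices to fix $\mu$ in the base polytope and find feasible $x,y,z$ with
$$c\cdot x+\lambda\sum_t\mu_t\,c\cdot y^t\le33\,\mathrm{OPT}.$$
Let $q=\lceil\lambda\rceil\le2\lambda$. Take independent samples $R_1,\dots,R_q$ as above, and let $R$ be their union. By Lemma 2.3 and (F1), we can replace the samples by bases, one at a time. This yields a fixed union $D$ of $q$ bases with
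$$\Delta:=\sum_t\mu_t\,d(t,D)\le\sum_t\mu_t\,\mathbb E\,d(t,R).$$

Let $R^{t,i}$ be the union obtained after deleting $t$ from $R_i$ only. This set is contained in $R$ and is independent of the event $t\in R_i$. Hence
$$q\Delta\le\mathbb E\sum_i\sum_{t\in R_i}d(t,R^{t,i})\le\mathbb E\sum_{t\in R}d(t,R-t)\le2\,\mathbb E\,\mathrm{lp}(R).$$
The middle inequality holds because a terminal sampled more than once contributes zero. The last one is (3).

Let $I_i$ be a heaviest independent subset of $R_i$ for the weights $d(t,D)$. The optimum connects $D$ and all the $I_i$ using $2q$ scenarios. The edges it uses cost at most $\mathrm{OPT}_1+2q\,\mathrm{OPT}_2\le4\,\mathrm{OPT}$. Each remaining $t\in R$ can then be connected for $d(t,D)$. By (F2),
$$\mathbb E\,\mathrm{lp}(R)\le4\,\mathrm{OPT}+q\Delta/e.$$
The two bounds give $q\Delta\le 8\,\mathrm{OPT}/(1-2/e)\le31\,\mathrm{OPT}$.

Let $x$ indicate the edges that the optimum uses for the $q$ bases forming $D$. Then $c\cdot x\le2\,\mathrm{OPT}$. Let $y^t$ indicate the paths defining $d(t,D)$, and let $z^t=\max(x,y^t)$. The total is at most $2\,\mathrm{OPT}+\lambda\Delta\le33\,\mathrm{OPT}$. □

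**Proof of Theorem 1.1:** Let $(x,y,z,C)$ be the solution of (2) used by the algorithm. The coordinatewise maximum of the vectors $z^t$ for $t\in A$ is feasible for $\mathrm{lp}(A)$. By Theorem 2.1,
$$\mathrm{lp}(A)\le c\cdot x+\sum_{t\in A}c\cdot y^t\le c\cdot x+\tfrac12\,\mathrm{lp}(A).$$
Thus Stage 1 costs at most $2\,\mathrm{lp}(A)\le4\,c\cdot x$. In any scenario $T'$, Stage 2 costs at most $\lambda\sum_{t\in T'}KL_t\le50K\lambda C$. By Lemma 2.4 the total is at most $1650K\cdot\mathrm{OPT}$. □

## 3 Clustering with $r$ edge-disjoint paths

We now prove Theorem 2.1. Greedy clustering works as long as we ask only for flows of value at most $r/3$. We then raise the flow value by a factor of $8/7$ at a time, so that nine steps reach $r$ whatever its size. In one such step, the cuts that obstruct a flow are close to minimum, which limits how they can cross.

### 3.1 Raising the flow value

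Fix $f\in(0,r]$ and write $\kappa=\kappa_f$. The first lemma takes the place of the triangle inequality.

**Lemma 3.1** *Suppose that $\kappa(X,Y)\ge a+b$ with $a,b>0$. Then one can find in polynomial time a set $Z$ with $X\subseteq Z\subseteq V\setminus Y$ such that*
$$\kappa(X,V\setminus Z)\ge a\qquad\text{and}\qquad\kappa(Z,Y)\ge b.$$

**Proof:** Let $\varphi$ be optimal in (1), with height $h$. For $\theta\in[0,h]$, split $\varphi$ into $(\varphi-\theta)^+$ and $\min(\varphi,\theta)$. On each edge, the absolute differences of the two parts add up to that of $\varphi$. Also $(\alpha-c)^++(\beta-c)^+\le(\alpha+\beta-c)^+$ for $\alpha,\beta,c\ge0$. Hence the values of the two parts add up to at least $a+b$.

The value of the first part moves continuously from $\kappa(X,Y)$ to $0$ as $\theta$ goes from $0$ to $h$. Choose $\theta$ at which it equals $a$, and put $Z=\{v:\varphi(v)>\theta\}$. By (1), the two parts certify the two inequalities. To compute $Z$, test all level sets of $\varphi$. □

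**Lemma 3.2** *Let $\rho\in B\subseteq T+\rho$, let $U\subseteq T\setminus B$, and let $L>0$. Suppose that $\kappa_{7f/8}(t,B)\le L$ for every $t\in U$. Then one can find in polynomial time sets $W\subseteq Q\subseteq U$ with $|Q|\le3|W|$ such that*

- *$\kappa(t,B\cup Q)<29L$ for every $t\in U$, and*
- *$\kappa(u,B\cup(W-u))\ge L$ for every $u\in W$.*

**Proof:** For $O\subseteq U$, write $\overline O=B\cup(U\setminus O)$. Call $O$ *heavy* if $\kappa(t,\overline O)\ge8L$ for some $t\in O$. Supersets of a heavy set are heavy. An inclusion-minimal heavy subset of a heavy set can therefore be found by deleting terminals one at a time.

Let $O$ be a minimal heavy set, with $t$ as in the definition. Apply Lemma 3.1 and intersect the resulting set with $U$. This gives a set $I$ with $t\in I\subseteq O$ and
$$\kappa(t,\overline I)\ge L,\qquad\kappa(I,\overline O)\ge7L.\tag{4}$$
We call $(t,I,O)$ a *cluster*.

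Fix a cluster. For $u\in I$, $P\subseteq I$ and an integer $j\ge1$, write $P\vdash_j u$ if
$$\kappa(\{u,w\},B\cup P)<7jL\quad\text{for every }w\in U\setminus O.$$
This relation is monotone in $P$ and $j$, and it holds whenever $u\in P$. We will show that some set $P$ of at most two terminals satisfies $P\vdash_3u$ for all $u\in I$.

**Claim 3.3** *If $P\cup P'\vdash_i u$, and $P\vdash_j u'$ for all $u'\in P'$, then $P\vdash_{i+j}u$.*

**Proof:** Otherwise $\kappa(\{u,w\},B\cup P)\ge7iL+7jL$ for some $w\in U\setminus O$. Let $Z\supseteq\{u,w\}$ be the set given by Lemma 3.1. If $Z$ avoids $P'$, then $\kappa(\{u,w\},B\cup P\cup P')\ge7iL$. If $Z$ contains some $u'\in P'$, then $\kappa(\{u',w\},B\cup P)\ge7jL$. Each case contradicts a hypothesis. □

**Claim 3.4** *Among any three distinct terminals $u_1,u_2,u_3\in I$, some $u_i$ satisfies $\{u_j:j\ne i\}\vdash_1u_i$.*

**Proof:** Suppose not. For each $i$, choose $w_i\in U\setminus O$ with
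$$\kappa(\{u_i,w_i\},B\cup\{u_j:j\ne i\})\ge7L.\tag{5}$$
Each of the at most six terminals $u_i,w_i$ has a flow of value $7f/8$ to $B$ of cost at most $L$. Let $z\in[0,1]^E$ be the coordinatewise maximum of the edge loads of these flows. Then $c\cdot z\le6L$. Write $z[S]=z(\delta(S))$. Every set $S$ that avoids $B$ and contains one of these terminals has $z[S]\ge7f/8$.

A flow within the capacities $z$ costs less than $7L$. So (4), (5) and the max-flow min-cut theorem give the following sets:

- a set $S\supseteq I$ that avoids $\overline O$, with $z[S]<f$;
- for each $i$, a set $S_i\supseteq\{u_i,w_i\}$ that avoids $B$ and the other two $u_j$, with $z[S_i]<f$.

Put $R_i=S\setminus S_i$. We have $w_i\in S_i\setminus S$, so posimodularity of the cut function gives
$$z[R_i]\le z[S]+z[S_i]-z[S_i\setminus S]<9f/8.$$

We now apply the three-way submodular inequality, familiar from the study of near-minimum cuts [1]:
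$$z[R_1]+z[R_2]+z[R_3]\ \ge\ z[R_1\cup R_2\cup R_3]+\sum_{i=1}^3 z\Big[\Big(\bigcap_{j\ne i}R_j\Big)\setminus R_i\Big].$$
To verify it, label each vertex by its membership vector in $\{0,1\}^3$. The left side counts an edge as many times as the Hamming distance between the labels of its ends. The right side counts the boundaries of the four classes of even parity, and any two of those classes are at distance 2.

The $i$-th set in the sum contains $u_i$, and the union contains all three $u_i$. All four sets avoid $B$. So the right side is at least $28f/8$. The left side is less than $27f/8$, a contradiction. □

**Claim 3.5** *Some $P\subseteq I$ with $|P|\le2$ satisfies $P\vdash_3u$ for all $u\in I$.*

**Proof:** Choose $P$ with $|P|\le2$ so that $N=\{u\in I:P\vdash_2u\}$ is as large as possible. Then $N$ is nonempty. Suppose that $P\vdash_3s$ fails for some $s\in I$. In particular, $s\notin N$.

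Let $u,v\in N$ be distinct. By Claim 3.3, $\{u,v\}\vdash_1s$ fails. By Claim 3.4, either $\{s,u\}\vdash_1v$ or $\{s,v\}\vdash_1u$. We can therefore form a tournament on $N$ in which every arc $u\to v$ satisfies $\{s,u\}\vdash_1v$.

In a tournament, a vertex $u$ of maximum out-degree reaches every vertex in at most two steps [21]. Claim 3.3 then gives $\{s,u\}\vdash_2v$ for all $v\in N+s$. This contradicts the choice of $P$. □

We can now construct $Q$. Start with $Q=W=\emptyset$. While some $s\in U$ has $\kappa(s,B\cup Q)\ge29L$, do the following.

1. Use Lemma 3.1 to find $Z\ni s$, disjoint from $B\cup Q$, with $\kappa(s,V\setminus Z)\ge8L$ and $\kappa(Z,B\cup Q)\ge21L$. The set $Z\cap U$ is then heavy.
2. Find a cluster $(t,I,O)$ with $O\subseteq Z\cap U$.
3. Find the set $P$ of Claim 3.5 by enumeration. Add $t$ to $W$, and add $P+t$ to $Q$.

We claim that the new set $I$ is disjoint from $I'$ for every earlier cluster $(t',I',O')$. Let $P'$ be the set added with that cluster. Since $t'\in Q$ and $O$ avoids $Q$, we have $O\ne O'$. Since $O'$ is a minimal heavy set, there is some $w\in O\setminus O'$. If $u\in I\cap I'$, then both $u$ and $w$ lie in $Z$. Hence
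$$\kappa(\{u,w\},B\cup P')\ge\kappa(Z,B\cup Q)\ge21L,$$
contrary to the choice of $P'$.

The sets $I$ are thus pairwise disjoint, and the loop stops after at most $|U|$ iterations. The stopping rule gives the first property of the lemma. For each cluster, disjointness gives $B\cup(W-t)\subseteq\overline I$. The second property now follows from (4). □

### 3.2 The algorithm

Start with $A=\{t:L_t=0\}$. Round every positive threshold up to an integer power of 3. In the rest of this section, $L_t$ denotes the rounded threshold and $L(W)=\sum_{t\in W}L_t$. Terminals with the same positive threshold form a *class*. Let $f_i=(7/8)^{9-i}r$, so that $f_0<r/3$ and $f_9=r$.

**Round 0.** Scan the terminals in nondecreasing order of threshold. Add $t$ to $A$ if $\kappa_{f_0}(t,A+\rho)>L_t$.

**Rounds $i=1,\dots,9$.** Scan the classes in increasing order of threshold. For the class with threshold $a$, apply Lemma 3.2 with $f=f_i$, $B=A+\rho$ and $L=29^{i-1}a$. Here $U$ consists of the members of the class outside $A$. Add the resulting set $Q$ to $A$, and call the members of $W$ *witnesses* of round $i$.

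### 3.3 The analysis

By induction, after round $i$ every terminal satisfies $\kappa_{f_i}(t,A+\rho)\le29^iL_t$. This supplies the hypothesis of Lemma 3.2 in the next round. For $i=9$ it proves the first inequality of Theorem 2.1, with the factor 3 accounting for the rounding. It remains to bound $L(A)$.

**Lemma 3.6** *The set $W$ added in round 0 satisfies $L(W)\le4\,\mathrm{lp}(W)$.*

**Proof:** Take the path packing of Lemma 2.2. Order $W$ by time of insertion, and put $\rho$ first with threshold 0. Assign each path to its later end. Let $b(u)\le r$ be the value assigned to $u$.

The later end of a path has a threshold at least as large as the earlier end. Hence
$$\sum_{u\in W}L_u\,b(u)\ge \tfrac r2\,L(W).$$
Let $W'=\{u:b(u)\ge r/3\}$. The left side is at most $rL(W')+\frac r3(L(W)-L(W'))$, so $L(W')\ge L(W)/4$.

The paths assigned to $u\in W'$ form a flow of value at least $f_0$ to earlier vertices. Since $u$ was inserted, they cost more than $L_u$. Each path is assigned only once, so $L(W')\le\mathrm{lp}(W)$. □

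**Lemma 3.7** *The set $W$ of witnesses of round $i\ge1$ satisfies $29^{i-1}L(W)\le6\,\mathrm{lp}(W)$.*

**Proof:** Lemma 3.2 and the order in which classes are scanned give, for every $u\in W$,
$$d\big(u,\{v\in W-u:L_v\le L_u\}\big)\ge29^{i-1}L_u.\tag{6}$$
Take the path packing of Lemma 2.2. To use (6), we must extend the paths that lead from $u$ to a higher class.

Fix $v\in W$ and a class with threshold below $L_v$. Lay the paths between $v$ and that class around a circle, as arcs whose lengths are their values. Keep the arcs of each terminal of the class consecutive. Call a terminal *spoiled* if it owns more than half of some such circle.

Each circle spoils at most one terminal. So the spoiled terminals have total threshold at most
$$\sum_{v\in W}L_v\big(\tfrac13+\tfrac19+\cdots\big)=\tfrac12L(W).$$

Let $u$ be unspoiled. Extend each portion of a path from $u$ to a higher-class terminal $v$ by the antipodal portion on the same circle. The extension leads from $v$ to a different terminal in the class of $u$. We obtain a flow of value $r$ from $u$ to the root and the set in (6). It respects the capacities, because it uses each portion of the packing at most once.

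Over all unspoiled terminals, each portion is used at most twice by its ends and at most once as an extension. The flows therefore cost at most $3\,\mathrm{lp}(W)$ in total. By (6), they cost at least $29^{i-1}L(W)/2$. □

In rounds 1 to 9, each witness accounts for at most three centers, all in its own class. The function $\mathrm{lp}$ is monotone, so
$$L(A)\le\Big(4+18\sum_{i\ge1}29^{1-i}\Big)\mathrm{lp}(A)\le25\,\mathrm{lp}(A).$$
This proves Theorem 2.1.

## 4 A logarithmic approximation for the robust node-weighted Steiner forest problem

We turn to Theorem 1.2. Vertices now have costs $c_v\ge0$, which are multiplied by $\lambda$ in Stage 2. A pair is connected when all vertices of some path between its ends have been bought.

This section and the next share two lemmas. The first is the counting argument behind Occam's razor. A similar count is used for set cover in [10].

**Lemma 4.1** *Let $\mathcal H$ be a family of fewer than $2^s$ subsets of a finite set. Suppose that every nonempty set of at most $s$ elements lies in a member of $\mathcal H$. Then, for every distribution $\mu$ on the elements, some $H\in\mathcal H$ has $\mu(H)>1/2$.*

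**Proof:** Draw $s$ independent samples from $\mu$. Some member contains all of them, so $\sum_H\mu(H)^s\ge1$. □

**Lemma 4.2** *Let $L>0$. In a rooted tree of total length $P$, one can mark the root and at most $P/L$ other vertices so that every vertex is within distance $L$ of a marked ancestor, possibly itself.*

**Proof:** While the deepest remaining vertex has depth greater than $L$, mark its highest ancestor $u$ within distance $L$. Then delete the subtree of $u$ and the edge above $u$. All deleted vertices are within distance $L$ of $u$, and the deleted length exceeds $L$. □

Both algorithms guess a number $P$ within a constant factor of $\mathrm{OPT}$ by trying powers of two. A guess is discarded if the algorithm stalls on it. Among the other guesses, we keep the one that minimizes the Stage-1 cost plus the stated bound on Stage 2. The case $\mathrm{OPT}=0$ is recognized directly.

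### 4.1 The algorithm

Let $s=k\lceil\lambda\rceil$, and guess $P\in[2\,\mathrm{OPT},4\,\mathrm{OPT}]$. Any $s$ pairs form at most $\lceil\lambda\rceil$ scenarios, so they can be connected at cost at most $P$. Put $L=8P\log_2n/s$.

Pairs joined by a path of cost at most $L$ are left to Stage 2, and we ignore them below. Say that $v$ is *near* $t$ if the vertices other than $v$ on some $t$–$v$ path cost at most $L$ in total.

**First stage.** Run the greedy set cover algorithm on the ends of the pairs. Vertex $v$ has price $c_v+L$ and covers the ends that it is near. Buy the resulting set $Q$, and assign each end $t$ a vertex $\pi(t)\in Q$ near it.

Call a component of the bought subgraph *active* if it contains exactly one of $\pi(t),\pi(t')$ for some pair $(t,t')$. While active components exist, perform the greedy step of Klein and Ravi [20]. That is, buy a vertex together with paths from it to $m\ge2$ active components, chosen to minimize the additional cost divided by $m$.

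**Second stage.** Join each revealed end $t$ to $\pi(t)$. Including the pairs left earlier, this costs at most $2\lambda kL\le16P\log_2n$.

### 4.2 The analysis

**Lemma 4.3** *For every distribution on the pairs, there is a forest of cost at most $P$, with at most $2P/L$ marked vertices, that has the following property. With probability greater than $1/2$, one tree of the forest contains a mark near each end of a random pair.*

**Proof:** Connect any nonempty set of at most $s$ pairs by a forest of cost at most $P$ in which every tree joins some pair. Each tree costs more than $L$, so there are at most $P/L$ trees. Root them, give each edge the cost of its lower end, and apply Lemma 4.2. We get at most $2P/L$ marks, and every vertex has a mark near it in its own tree.

Record each mark together with the root of its tree. There are at most $n^{4P/L}=2^{s/2}$ possible records. A record determines the set of pairs that have marks near both ends in one tree. Apply Lemma 4.1 to these sets. □

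By Lemma 4.3, half of any set of ends can be covered at price at most $3P$. The greedy cover therefore satisfies
$$c(Q)+L|Q|\le6P(1+\ln n).$$

Now suppose that there are $j$ active components. For each one, choose a pair that makes it active, and apply Lemma 4.3 to a uniformly random choice among them. For each pair that the forest serves, add the paths from each end $t$ to its mark and to $\pi(t)$. At additional cost at most $P+4Lj$, more than $j/2$ active components become connected to other active components.

The spider decomposition of [20] says that the terminals of a connected graph with at least two terminals can be covered by vertex-disjoint spiders, each containing at least two of them. Apply it with the bought components contracted and the active ones as terminals. It shows that the greedy step pays at most $2P/j+8L$ for each of the $m$ components it joins.

The step reduces the number of active components by at least $m-1\ge m/2$. Initially there are at most $|Q|$ of them. All greedy steps together therefore cost at most
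$$4P(1+\ln n)+16L|Q|=O(P\log n).$$
Theorem 1.2 follows.

## 5 A polylogarithmic approximation for the robust directed Steiner tree problem

In Theorem 1.3, the revealed terminals must be reachable from a root $\rho$. Arc $e$ costs $c_e$ in Stage 1 and $w_e=\lambda_ec_e\ge c_e$ in Stage 2.

We use the following result of Ghuge and Nagarajan [9]. The input is a digraph on $N$ vertices, a root, a budget, and a polynomially bounded monotone submodular reward on vertex sets. In quasi-polynomial time, their algorithm finds a rooted arborescence within the budget whose reward is within a factor $\alpha=O(\log N/\log\log N)$ of the best possible.

### 5.1 The algorithm

Guess $P\in[\mathrm{OPT},2\,\mathrm{OPT}]$, and put $L=2P\log_2n/k$. Build a layered graph on $V\times\{0,\dots,n\}$ with root $(\rho,0)$. Each arc $e=uv$ gives two kinds of arcs, whenever both ends exist:

- *paid* arcs $(u,j)\to(v,j)$ of cost $c_e$;
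- *deferred* arcs $(u,j)\to(v,j+\lfloor nw_e/L\rfloor)$ of cost 0.

**First stage.** Repeatedly run the algorithm of [9] on this graph with budget $P$. The reward is the number of remaining terminals of which some copy is re. Buy the originals of the paid arcs in the returned arborescence, and remove the terminals reached. Stop when no terminal remains.

**Second stage.** For each revealed terminal, buy a cheapest path from $\rho$, treating bought arcs as free.

### 5.2 The analysis

After Stage 1, every terminal has a path from $\rho$ whose unbought arcs satisfy $\sum\lfloor nw_e/L\rfloor\le n$. We may take this path to be simple, and then $\sum w_e\le2L$. So Stage 2 costs at most $2kL=4P\log_2n$.

**Lemma 5.1** *For every nonempty set $U$ of terminals, the layered graph has an arborescence of cost at most $P$ that reaches copies of more than half of $U$.*

**Proof:** Give length 0 to the arcs that the optimum buys in Stage 1, and length $w_e$ to all other arcs. For each scenario, the optimum contains an arborescence $X$ reaching the scenario. It has $c(X)\le P$ and total length at most $P$.

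Apply Lemma 4.2 to $X$. At most $n^{P/L}=2^{k/2}$ different sets of marks can arise. Each of them determines the set of terminals that lie within distance $L$ from a mark in the whole graph. Every scenario is contained in one of these sets.

By Lemma 4.1, for some such $X$, more than half of $U$ lies within distance $L$ from the marks of $X$. Let $F$ consist of all arcs that the optimum buys in the corresponding scenario, in both stages. Then $c(F)\le P$. If the arcs of $F$ have length 0 and the others have length $w_e$, those terminals are within distance $L$ from $\rho$.

Take a shortest-path arborescence to them. Lift it to the layered graph, using paid arcs for $F$ and deferred arcs otherwise. The layer index never exceeds $n$, and the cost is at most $P$. □

Each iteration thus removes at least a $1/(2\alpha)$ fraction of the remaining terminals. Stage 1 costs $O(\alpha P\log n)$, where $\alpha=O(\log n/\log\log n)$. This proves Theorem 1.3.
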